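# Convergence of the quantized minimum error entropy broad learning system with a changing codebook

Claude

*Autonomous unpublished manuscript*

**Abstract** The broad learning system based on the quantized minimum error entropy criterion (BLS-QMEE) is trained by a fixed-point iteration that rebuilds its codebook at every step. However, its known convergence condition treats the codebook as constant. This paper shows that the condition does not make the actual algorithm converge, and it removes the constant-codebook assumption. Suppose that the regularization is positive and that the updates of all codebooks contract a common set for kernel bandwidths $\sigma\ge\sigma_0$. The algorithm then converges linearly once $\sigma$ also exceeds an explicit threshold $\sigma_1$, which is finite when the targets have no quantization ties and whose constant is optimal. For nondegenerate data and every $\sigma>\sigma_0$ outside a set of Hausdorff dimension zero, the algorithm converges linearly to one of finitely many cycles. An explicit choice of $\sigma_0$ makes both statements valid for all initial weights. Cycles of every length occur, the exceptional set can be uncountable, and deciding convergence from all initial weights is PSPACE-hard even under contraction.

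**Keywords** broad learning system, quantized minimum error entropy, fixed-point iteration, piecewise contraction, convergence

## 1 Introduction

The broad learning system (BLS) [1] generates its hidden nodes randomly and fits only a linear output layer, so it can be trained quickly. Its squared loss, however, is vulnerable to outliers. The minimum error entropy (MEE) criterion is more robust, and its quantized version (QMEE) [2] lowers the cost by replacing the errors with a small codebook. Zhang, Liu and Chen [3] combined these ideas in BLS-QMEE.

Fixed-point algorithms of this kind are usually analyzed by the contraction mapping theorem. Large-bandwidth conditions were obtained for correntropy [4], for MEE [5] and for MEE with fiducial points [6]. Theorem 1 of [3] gives such a condition for BLS-QMEE. For a fixed objective, a majorization argument also gives monotonicity at every bandwidth [7]. Nevertheless, all these arguments concern a single smooth update. The proof in [3] holds the code samples and their multiplicities constant, whereas the algorithm selects them again at every iteration. The actual update is discontinuous, and its objective changes from step to step.

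Discontinuous maps with contracting branches are called piecewise contractions. Typical convergence to cycles is known for families of interval maps [8], in some cases outside a parameter set of Hausdorff dimension zero [9, 10]. In higher dimensions, Chazelle [11] treated piecewise linear influence systems with randomly shifted discontinuities. Jain and Liverani [12] treated generic piecewise injective maps, and Gaivão and Pires [13] gave almost-everywhere criteria for locally bi-Lipschitz families. These results do not cover BLS-QMEE. Its branches are nonlinear and need not be injective, and the bandwidth changes the branches without moving the discontinuities.

This paper analyzes the unmodified iteration with positive regularization. The main contributions are the following.

(1) A convergence condition is proved for the changing codebook. It requires contraction for all codebooks above a bandwidth $\sigma_0$, together with $\sigma>\sigma_1$. The constant in $\sigma_1$ cannot be lowered. For a constant codebook, the conclusion of [3] is recovered.

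(2) The remaining range above $\sigma_0$ is described under an explicit nondegeneracy condition, which holds for almost all data. Outside a set of bandwidths of dimension zero, every run in the contracted set approaches one of finitely many cycles linearly. The proof uses analyticity and needs no injectivity or transversality.

(3) Exact examples show the limits of any further improvement. Two samples can cycle at every $\sigma\ge1$, which refutes the convergence claim of [3] for the actual algorithm. Moreover, no necessary and sufficient condition for convergence from all initial weights can be checked in polynomial time unless P = PSPACE.

Section 2 reviews the algorithm. Section 3 states and proves the main theorem, Section 4 gives the examples, and Section 5 concludes.

## 2 Brief review of BLS-QMEE

Let $A\in\mathbb R^{N\times D}$ collect the outputs of the feature and enhancement nodes. Its rows are $a_1,\dots,a_N$, and the targets are $y_1,\dots,y_N$. Fix a regularization coefficient $\lambda>0$ and a quantization threshold $\epsilon>0$. The auxiliary zero code of [3] is represented by $(a_0,y_0)=(0,0)$. For $0\le i,j\le N$, put

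$$e_i(w)=y_i-a_iw,\quad b_{ij}=a_i-a_j,\quad z_{ij}=y_i-y_j,\quad r_{ij}(w)=z_{ij}-b_{ij}w.$$

The quantizer starts with the code $e_0=0$ and reads $e_1,\dots,e_N$ in order. An error is assigned to its nearest existing code if their distance is at most $\epsilon$, with ties resolved by the smallest index. Otherwise it becomes a new code.

The resulting *codebook* is a map $q=Q(w)$ that sends each $k\in\{1,\dots,N\}$ to the index of its code. Let $s_j=|q^{-1}(j)|$, and let $\mathcal Q$ be the finite set of values of $Q$.

Below, unmarked sums run over $1\le i\le N$ and $0\le j\le N$. For weights $\kappa_{ij}\ge0$ and numbers $\zeta_{ij}$, define

$$S_\kappa(\zeta)=\Big(\sum\kappa_{ij}b_{ij}^{\mathrm T}b_{ij}+\mu I\Big)^{-1}\sum\kappa_{ij}\zeta_{ij}b_{ij}^{\mathrm T},\qquad \mu=2\sqrt{2\pi}\,\lambda\sigma^3. \tag{1}$$

After a common factor is canceled, Eqs. (14) and (15) of [3] read

$$f_q(w,\sigma)=S_\kappa(z),\qquad \kappa_{ij}=\frac{s_j}{N^2}\exp\Big(-\frac{r_{ij}(w)^2}{2\sigma^2}\Big), \tag{2}$$

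where $\sum\kappa_{ij}\le1$. The training algorithm is

$$w_{t+1}=F_\sigma(w_t):=f_{Q(w_t)}(w_t,\sigma). \tag{3}$$

Its standard initialization is the ridge solution $w_0=(A^{\mathrm T}A+\lambda I)^{-1}A^{\mathrm T}y$. Convergence refers to the infinite sequence (3), without a stopping rule.

For one fixed $q$, a radius $\nu>0$ and $\tau\in(0,1)$, Theorem 1 of [3] provides thresholds $\sigma^*$ and $\sigma^\dagger$. If $\sigma\ge\max\{\sigma^*,\sigma^\dagger\}$ and $\|w\|_1\le\nu$, then $\|f_q\|_1\le\nu$ and $\|\nabla_wf_q\|_1\le\tau$. These inequalities concern $f_q$ and do not make $F_\sigma$ a contraction.

## 3 BLS-QMEE with a changing codebook

This section first formulates the contraction condition, then describes where the codebook switches, and finally proves the convergence theorem.

### 3.1 Contraction for all codebooks

Let $V_A$ be the span of the $a_i^{\mathrm T}$, which contains all values of (1). With maxima over $0\le i,j\le N$, set

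$$\|u\|_A=\max|b_{ij}u|,\qquad B=\max\|b_{ij}\|_2,\qquad Y=\max|z_{ij}|.$$

Since $a_0=0$, $\|\cdot\|_A$ is a norm on $V_A$.

**Condition 1.** For $V=\mathbb R^D$ or $V=V_A$, there are a norm on $V$, a nonempty compact convex set $K\subset V$, and numbers $\sigma_0>0$ and $\tau\in(0,1)$ such that

$$f_q(w,\sigma)\in K,\qquad \|\nabla_wf_q(w,\sigma)\|\le\tau\qquad(q\in\mathcal Q,\ w\in K,\ \sigma\ge\sigma_0).$$

The hypothesis of [3], imposed on each codebook, implies Condition 1 with an $l_1$-ball. Another choice covers all initial weights. Define

$$\chi(\sigma)=\sup\Big\{\|S_\kappa(\zeta)\|_A:\ \kappa_{ij}\ge0,\ \sum\kappa_{ij}\le1,\ |\zeta_{ij}|\le1\Big\}\le\frac{B^2}{\mu}.$$

Increasing $\mu$ is equivalent to scaling $\kappa$ down, so $\chi$ is nonincreasing.

**Lemma 1.** Write $\chi=\chi(\sigma_0)$ and suppose that

$$\sigma_0>(1+\chi)\sqrt\chi\,Y. \tag{4}$$

Then Condition 1 holds with $K=\{w\in V_A:\|w\|_A\le\chi Y\}$, and $F_\sigma(\mathbb R^D)\subset K$ for $\sigma\ge\sigma_0$.

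*Proof.* By (2), $\|f_q(w,\sigma)\|_A\le\chi Y$ for every $w$. Differentiating the normal equations in a direction $u$ gives

$$\nabla_wf_q\,u=S_\kappa(\zeta),\qquad \zeta_{ij}=\sigma^{-2}\,r_{ij}(w)\,r_{ij}(f_q(w,\sigma))\,b_{ij}u. \tag{5}$$

For $w\in K$, both residuals have modulus at most $(1+\chi)Y$. The norm of the derivative is therefore at most $\chi(1+\chi)^2Y^2/\sigma_0^2<1$. ∎

Stewart [14] proved that, for $X$ of full column rank, $(X^{\mathrm T}\Theta X)^{-1}X^{\mathrm T}\Theta$ is bounded over all positive diagonal $\Theta$. Stacking the rows $b_{ij}$ above $I$ shows that $\chi$ has a finite bound depending only on $A$. Hence $\sigma_0$ in (4) can be chosen independently of $\lambda$. In contrast, if $\operatorname{rank}A<D$ and some $s_jz_{ij}b_{ij}\ne0$, Eq. (22) of [3] makes $\sigma^\dagger$ at least a positive multiple of $\lambda^{-1/5}$.

### 3.2 Switching of the codebook

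Let $\mathcal H$ consist of the nonconstant affine functions of $w$ among

$$e_i-e_j-\epsilon\quad(0\le i,j\le N,\ i\ne j),\qquad e_k-\tfrac12(e_j+e_l)\quad(0\le j<l<k\le N).$$

Their signs determine $Q(w)$. Indeed, the first family decides all comparisons with $\epsilon$. It also orders the existing codes, because these are more than $\epsilon$ apart. The nearest code is then determined by

$$(e_k-e_j)^2-(e_k-e_l)^2=(e_l-e_j)(2e_k-e_j-e_l).$$

Every $h\in\mathcal H$ satisfies $|h(w)-h(0)|\le\|w\|_A$. Define

$$\gamma=\min_{h\in\mathcal H}|h(0)|,\qquad \Pi=\max_{q\in\mathcal Q}\frac B{N^2}\sum s_j|z_{ij}|\,\|b_{ij}\|_2\le B^2Y,$$

$$\sigma_1=\Big(\frac{\Pi}{2\sqrt{2\pi}\,\lambda\gamma}\Big)^{1/3}. \tag{6}$$

Here $\sigma_1=\infty$ if $\gamma=0$, while $\gamma=\infty$ and $\sigma_1=0$ if $\mathcal H$ is empty. The data are *tie-free* if $\gamma>0$.

Put $p_q=N^{-2}\sum s_jz_{ij}b_{ij}^{\mathrm T}$. For every $w$,

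$$\|f_q\|_A\le\frac\Pi\mu,\qquad \|\mu f_q-p_q\|_2\le BY\Big(\frac{(Y+\|w\|_A)^2}{2\sigma^2}+\frac{B^2}\mu\Big). \tag{7}$$

The first bound holds because the inverse in (1) has spectral norm at most $1/\mu$. The second follows from the normal equations, $\|f_q\|_2\le BY/\mu$ and $1-e^{-x}\le x$.

The data are *nondegenerate* if no $h\in\mathcal H$ and $q\in\mathcal Q$ satisfy $h(0)=h(p_q)=0$. Tie-free data are nondegenerate, so for given $A$ and $\epsilon$ the degenerate targets lie in finitely many hyperplanes.

Tied targets are usually allowed as well. Suppose that $y_1,\dots,y_N$ are not all equal. Write $h(w)=h(0)-\ell^{\mathrm T}Aw$ and $p_q=A^{\mathrm T}v_q$, where $\ell\ne0$ and $v_q$ do not depend on $A$. Since $y^{\mathrm T}v_q=N^{-2}\sum s_jz_{ij}^2>0$, the polynomial $\ell^{\mathrm T}AA^{\mathrm T}v_q$ is nonzero. Thus the data are nondegenerate for Lebesgue-almost every $A$.

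### 3.3 Convergence analysis

**Theorem 1.** Assume Condition 1 and let $w_0\in K$. If the condition is obtained from Lemma 1, $w_0$ may be any point of $\mathbb R^D$.

(a) If $\sigma\ge\sigma_0$ and $\sigma>\sigma_1$, then $F_\sigma$ has a unique fixed point $w^*$ in $K$, and

$$\|w_t-w^*\|\le\tau^{t-1}\|w_1-w^*\|\qquad(t\ge1).$$

(b) If the data are nondegenerate, there is a relatively closed set $E\subset(\sigma_0,\infty)$ of Hausdorff dimension zero with the following property. For every $\sigma\in(\sigma_0,\infty)\setminus E$, the map $F_\sigma$ has finitely many cycles in $K$, and each run has a periodic orbit $(\bar w_t)$ such that

$$\|w_t-\bar w_t\|\le C\tau^t,\qquad Q(w_t)=Q(\bar w_t)\qquad(t\ge t_0).$$

The constants $C$ and $t_0$ may depend on $\sigma$, but not on $w_0$.

*Proof.* In all cases $w_1\in K$.

For (a), Eqs. (6) and (7) give $\|f_q(w,\sigma)\|_A<\gamma$ for all $q$ and $w$. Every value of every $f_q$ therefore has the codebook $Q(0)$. This applies to $w_t$ for $t\ge1$, to any fixed point of $F_\sigma$, and to the fixed point of $f_{Q(0)}$ in $K$. The contraction mapping theorem proves (a).

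For (b), assume $\mathcal H\ne\emptyset$, since otherwise (a) applies. Let $\Gamma\subset V$ be the union of the hyperplanes $\{h=0\}$, and let $M=|\mathcal Q|$.

The proof has five steps. Step 1 is a standard argument; see [15]. Steps 4 and 5 follow the counting and covering scheme of [9, 10], with the ideas of rare branching [11] and of bounding entropy by multiplicity [16]. Steps 2 and 3 supply the analytic facts that make the scheme work here.

**Step 1: periodicity outside $E$.** A *$\sigma$-path* is a sequence $(x_t,q_t)_{t\ge0}$ in $K\times\mathcal Q$ satisfying

$$x_t\in\overline{\{w\in V:Q(w)=q_t\}},\qquad x_{t+1}=f_{q_t}(x_t,\sigma).$$

Its *itinerary of length $n$* is $(q_0,\dots,q_{n-1})$. A *hit* is a time $t$ with $x_t\in\Gamma$. At any other time, $q_t=Q(x_t)$.

Orbits in $K$ are paths, and shifts of paths are paths. For $\sigma$ in a compact interval, the pairs consisting of $\sigma$ and a $\sigma$-path form a compact set in the product topology. Consequently,

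$$E=\{\sigma>\sigma_0:\ \text{for every }n,\text{ some }\sigma\text{-path has a hit at time }n\}$$

is relatively closed.

Let $\sigma\notin E$, and choose a time $n_0$ at which no path has a hit. The set $\Lambda$ of all possible $x_{n_0}$ is compact, has distance $d>0$ from $\Gamma$, and satisfies $F_\sigma(\Lambda)\subset\Lambda$. Two points of $\Lambda$ at distance less than $d$ have the same codebook. By induction they keep equal codebooks forever, and their distance contracts by $\tau$ at each step.

All periodic points in $K$ belong to $\Lambda$, and distinct ones must be at least $d$ apart. Hence there are finitely many.

Cover $\Lambda$ by $k$ sets of diameter less than $d$. Any orbit in $K$ visits one of them twice, at times $n_0\le t_1<t_1+p\le n_0+k$. Then $\|x_{t+p}-x_t\|\le d\tau^{t-t_1}$ for $t\ge t_1$. Thus $\bar x_t=\lim_jx_{t+jp}$ exists and

$$\|x_t-\bar x_t\|\le\frac{d\tau^{t-t_1}}{1-\tau}.$$

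Since $F_\sigma$ is continuous on $\Lambda$, $(\bar x_t)$ is a periodic orbit. The codebooks agree once the distance is less than $d$. It remains to prove $\dim_HE=0$.

**Step 2: analytic dependence on the bandwidth.** For a word $u=(q_0,\dots,q_{n-1})$, write $f_u=f_{q_{n-1}}\circ\dots\circ f_{q_0}$ at a common bandwidth. Let $\Omega$ be the compact space of all sequences $\omega=(\dots,q_{-2},q_{-1})$ in $\mathcal Q$. By contraction,

$$\pi_\omega(\sigma)=\lim_{n\to\infty}f_{(q_{-n},\dots,q_{-1})}(x,\sigma)\in K$$

exists and is independent of $x\in K$. If $\omega$ ends in a word $u$ of length $n$, then

$$\|\pi_\omega(\sigma)-f_u(x,\sigma)\|\le\tau^n\operatorname{diam}K. \tag{8}$$

Fix $\bar\sigma>\sigma_0$. Complexify $V$ with the norm $\|v+\mathrm iv'\|=\max_\phi\|v\cos\phi+v'\sin\phi\|$, which preserves the norms of real operators. Formula (2) is holomorphic near $K\times\{\bar\sigma\}$.

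Fix $\tau'\in(\tau,1)$. On a sufficiently small complex $\delta_0$-neighborhood $U$ of $K$, and for $s$ in a small disc $\Delta$ about $\bar\sigma$, one has $\|\nabla_wf_q\|\le\tau'$ and $\|\partial_sf_q\|\le C_0$. Hence

$$\operatorname{dist}(f_q(w,s),K)\le\tau'\delta_0+C_0|s-\bar\sigma|<\delta_0$$

after $\Delta$ is shrunk. Each $f_q(\cdot,s)$ thus contracts the convex set $U$ into itself. It follows that $\pi_\omega$ extends holomorphically to $\Delta$ and depends continuously on $\omega$ in the supremum norm. In particular, $\pi_\omega$ is real analytic on all of $(\sigma_0,\infty)$.

By (7), $\mu\pi_\omega(\sigma)\to p_{q_{-1}}$ as $\sigma\to\infty$. If $h(0)\ne0$, then $h(\pi_\omega)\to h(0)\ne0$. If $h(0)=0$, nondegeneracy gives $\mu h(\pi_\omega)\to h(p_{q_{-1}})\ne0$. By the identity theorem, the compact family

$$\mathcal F=\{h\circ\pi_\omega:h\in\mathcal H,\ \omega\in\Omega\}$$

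of holomorphic functions on $\Delta$ does not contain the zero function.

For a member of $\mathcal F$, choose a circle in $\Delta$ about $\bar\sigma$ on which it has no zero. All nearby $\varphi\in\mathcal F$ are uniformly bounded away from zero on this circle. By Rouché's theorem, they have the same number $k$ of zeros $\xi_1,\dots,\xi_k$ inside it. The minimum modulus principle, applied to $\varphi(s)/\prod_j(s-\xi_j)$, gives $|\varphi(s)|\ge c\prod_j|s-\xi_j|$ inside the circle, with a common $c>0$.

Finitely many such neighborhoods cover $\mathcal F$. Hence there are a compact interval $J\subset\Delta\cap(\sigma_0,\infty)$ with $\bar\sigma$ in its interior, an integer $m\ge1$ and $c>0$ such that, for all $\varphi\in\mathcal F$ and $0\le\delta<c$,

$$\{s\in J:|\varphi(s)|\le\delta\}\ \text{ is covered by $m$ closed intervals of length }2(\delta/c)^{1/m}. \tag{9}$$

Countably many such intervals cover $(\sigma_0,\infty)$, so it suffices to treat one $J$.

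**Step 3: infinitely many hits occur for only countably many bandwidths.** The following classical fact is used [17]: the intersection of any family of analytic subsets of a complex manifold agrees, on each compact set, with the intersection of a finite subfamily.

For $h\in\mathcal H$ and finite words $u_1,\dots,u_n$, define

$$T(h;u_1,\dots,u_n)=\{s\in J:\ \text{some }x\in K\text{ satisfies }h(f_{u_k}(x,s))=0\text{ for all }k\le n\}.$$

There are countably many such sets. The union $Z$ of those that are finite is therefore countable.

Suppose that a $\sigma$-path with $\sigma\in J$ has infinitely many hits. Then there are one $h$ and itineraries $u_k$ of increasing length with $h(f_{u_k}(x_0,\sigma))=0$. Pass to a subsequence along which, for each $n$, the last $n$ letters of $u_k$ eventually stabilize. They define some $\omega\in\Omega$, and (8) gives $f_{u_k}(x,s)\to\pi_\omega(s)$ on $K\times J$.

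Apply the classical fact to the sets $\{h\circ f_{u_k}=0\}$ in $U\times\Delta$. For some $n$, any point of $K\times J$ satisfying the first $n$ equations satisfies all of them. Every $s\in T(h;u_1,\dots,u_n)$ therefore satisfies $h(\pi_\omega(s))=0$. By (9) this set is finite, and it contains $\sigma$. Thus $\sigma\in Z$.

**Step 4: counting itineraries.** Fix $\sigma\in J\setminus Z$ and $\eta>0$. For $n\ge1$, the $\sigma$-paths with fewer than $\eta n$ hits before time $n$ form an open set. By Step 3 these sets cover all $\sigma$-paths, and by compactness those with $n\le n_*$ suffice for some $n_*$.

Cutting a path successively into such blocks shows that it has at most $\eta n+n_*$ hits before time $n$. Fix an integer $n_1\ge n_*/\eta$. The itineraries of $\sigma$-paths from a given $x\in K$ form a tree that branches only at hits, with at most $M$ children per node. Therefore the set $\mathcal W(x)$ of their itineraries of length $n_1$ has at most $M^{2\eta n_1}$ elements.

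For $(x',s)$ sufficiently close to $(x,\sigma)$, every $s$-path from $x'$ has its itinerary of length $n_1$ in $\mathcal W(x)$. Otherwise a limit of such paths would contradict the definition of $\mathcal W(x)$. The Lebesgue number lemma now gives $\rho>0$ and a relatively open interval $J'\subset J$ containing $\sigma$ with the following property. The paths with bandwidth in $J'$ that start in a given set of diameter at most $\rho$ have altogether at most $M^{2\eta n_1}$ itineraries of length $n_1$.

For a word $u$ of length $n$,

$$\operatorname{diam}f_u(K\times J')\le\tau^n\operatorname{diam}K+\frac{C_0|J'|}{1-\tau}.$$

After $J'$ is shrunk, this is at most $\rho$ for all large $n$. Each sufficiently long itinerary then has at most $M^{2\eta n_1}$ extensions by $n_1$ letters. Hence the total number of itineraries of length $n$, over all bandwidths in $J'$, is at most $C_1M^{2\eta n}$.

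**Step 5: the dimension of $E$.** For each word $u$, choose $\omega(u)\in\Omega$ ending in $u$. Let $s\in E\cap J'$. For every $n$, some $s$-path has a hit at time $n$. By (8), its itinerary $u$ of length $n$ satisfies $|h(\pi_{\omega(u)}(s))|\le C_2\tau^n$ for some $h\in\mathcal H$.

By (9) and Step 4, $E\cap J'$ is covered by $O(M^{2\eta n})$ intervals of length $O(\tau^{n/m})$. Thus

$$\dim_H(E\cap J')\le\frac{2\eta m\log M}{\log(1/\tau)}.$$

Countably many intervals $J'$ cover $J\setminus Z$, and $Z$ is countable, so the same bound holds for $E\cap J$. Since $m$ does not depend on $\eta$, letting $\eta\to0$ completes the proof. ∎

If the quantizer is replaced by a constant codebook, no switching functions are needed. Then $\sigma_1=0$, and (a) gives the convergence conclusion of [3]. With a changing codebook, (a) requires strong regularization, because it forces $\|w_t\|_A<\gamma$ for $t\ge1$. Part (b) has no such requirement. It also implies that the averages $t^{-1}\sum_{k=1}^tw_k$ converge at the rate $O(1/t)$.

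## 4 Examples and lower bounds

This section tests the sharpness of Theorem 1 on exactly analyzed regression problems. Samples are listed as pairs $(a_i,y_i)$ in the order in which they are quantized.

### 4.1 Regression with a cycle of length two

**Proposition 1.** Let $0<\lambda\le1$, $N=2$ and $D=1$, and use the ridge initialization.

(i) There are data for which (3) enters a cycle of length two for every $\sigma\ge1$. On any prescribed bounded range of $\sigma\ge1$, the same holds for tie-free data.

(ii) For every $c\in(0,1)$, there are $\epsilon$ and tie-free data satisfying (4) with $\sigma_0<c\sigma_1$ for which (3) does not converge at $\sigma=c\sigma_1$.

*Proof.* Take the samples $(1,\theta-\epsilon)$ and $(1,1)$, where $0\le\theta\le\epsilon\le0.1$. Then $\gamma=\theta$, $\chi\le1$ and $Y\le1.1$, so (4) holds with $\sigma_0=3$.

For $\theta<w\le1/2$, both errors become new codes. Since $a_1=a_2$, it follows that $F_\sigma(w)=0$. The ridge solution $(1+\theta-\epsilon)/(2+\lambda)$ lies in $[0.3,0.5]$, so $w_1=0$.

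At $w=0$, the first error is assigned to the auxiliary code. With $g_i=\exp(-y_i^2/(2\sigma^2))$ and $\sigma\ge1$,

$$\frac1{4+8\mu}\le F_\sigma(0)=\frac{g_1(\theta-\epsilon)+g_2}{g_1+g_2+4\mu}\le\frac12. \tag{10}$$

The run alternates between $0$ and $F_\sigma(0)$ whenever $F_\sigma(0)>\theta$. Taking $\theta=0$, or $\theta>0$ sufficiently small, proves (i).

For (ii), take $\theta=\epsilon$. At most one error is assigned to the auxiliary code, so $\Pi=1/4$. At $\sigma=c\sigma_1$ one has $\mu=c^3/(4\epsilon)$. As $\epsilon\to0$, the bandwidth tends to infinity, and (10) gives $F_\sigma(0)/\epsilon\to c^{-3}>1$. ∎

These runs stay in the ball $\nu=1$, so the bandwidth condition of [3] does not ensure convergence of (3). For instance, take $\lambda=2^{-30}$ and $\epsilon=0.1$, both used in [3]. By (10), the samples $(1,0)$ and $(1,1)$ cycle for all $1\le\sigma\le500$.

### 4.2 Regression with cycles of every length

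The next construction adapts the coding of contracted rotations; see [18].

**Proposition 2.** For every $\lambda>0$, there is a tie-free dataset with $N=2$ and $D=1$, satisfying (4), with two properties. Each $n\ge2$ is the length of a cycle for an interval of bandwidths above $\sigma_0$. For uncountably many $\sigma>\sigma_0$, some orbit is not asymptotically periodic.

*Proof.* Take $\epsilon=1$ and the samples $(1,\theta-1)$ and $(2,3)$, with $\theta>0$ small. They are tie-free. Since $\chi\le4/\mu$, Eq. (4) holds with a $\sigma_0$ independent of $\theta$.

On $I_0=[-1/4,1/4]$, the codebook is $\mathsf L=(0,2)$ for $w\le\theta$ and $\mathsf R=(1,2)$ for $w>\theta$. Direct calculation gives $p_{\mathsf L}=9/4$ and $p_{\mathsf R}=2-\theta/2$.

Consider the bandwidths with $1\le\mu\theta\le3$. For small $\theta$ they exceed $\sigma_0$, and (7) gives

$$1.9<\mu f_{\mathsf R}<2.1,\qquad 2.2<\mu f_{\mathsf L}<2.3\qquad\text{on }I_0. \tag{11}$$

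Both maps send $I_0$ into itself. Every residual with $b_{ij}\ne0$ has constant sign on $I_0$, so (5) gives $0<f_q'\le25/\sigma^2<1$.

Fix $\alpha\in(0,1)$, and let $Rx=x+\alpha\bmod1$. Put $X=[0,1)$ if $\alpha$ is irrational, and $X=\{0,1/n,\dots,(n-1)/n\}$ if $\alpha$ has reduced denominator $n$. Label $x$ by $\ell(x)=\mathsf L$ if $x<1-\alpha$, and by $\mathsf R$ otherwise. Define

$$P(x)=\lim_{k\to\infty}f_{\ell(R^{-1}x)}\circ\dots\circ f_{\ell(R^{-k}x)}(0).$$

Then $P(Rx)=f_{\ell(x)}(P(x))$, and $P(x)$ is continuous in $\sigma$.

The function $P$ is strictly increasing on $X$. To see this, take $x<x'$ and apply $R^{-1}$ repeatedly. While the points lie on the same side of $\alpha$, their preimages have the same label and the same difference $x'-x$. The backward orbit of $x$ enters $[\alpha-(x'-x),\alpha)$, so there is a first $j\ge0$ with $R^{-j}x<\alpha\le R^{-j}x'$. The values of $P$ at these points lie in $f_{\mathsf R}(I_0)$ and $f_{\mathsf L}(I_0)$, respectively. Eq. (11), followed by the same $j$ increasing maps, gives $P(x)<P(x')$.

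By (11), $P>\theta$ when $\mu\theta=1$, and $P<\theta$ when $\mu\theta=3$. For rational $\alpha$, choose $\sigma$ so that $\theta$ is the midpoint of $P(1-\alpha-1/n)$ and $P(1-\alpha)$. Then $Q(P(x))=\ell(x)$, and $P(X)$ is a cycle of length $n$. The inequalities are strict and persist for nearby $\sigma$.

For irrational $\alpha$, choose $\sigma_\alpha$ so that $P(1-\alpha)=\theta$. Since $R^t0\ne1-\alpha$ for $t\ge0$, the sequence $P(R^t0)$ is an orbit. It visits the disjoint compact sets $f_{\mathsf R}(I_0)$ and $f_{\mathsf L}(I_0)$ with irrational frequencies, so it is not asymptotically periodic.

Finally, the two branches are injective and have disjoint images. At a given bandwidth, the value $\theta$ therefore determines the labels $\ell(R^{-k}(1-\alpha))$, whose frequencies determine $\alpha$. Hence the $\sigma_\alpha$ are distinct. ∎

### 4.3 Regression below the contraction threshold

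**Proposition 3.** If the right side of (4) is multiplied by a positive constant $c<1/4$, the resulting condition no longer implies asymptotic periodicity of all orbits for almost every $\sigma>\sigma_0$, even for tie-free data.

*Proof.* Choose $\max\{4c,0.8\}<\sigma_0<\sigma'<1$. Take $\lambda=\epsilon$ and the samples

$$(1,1),\qquad(1,-1),\qquad(\epsilon^2,\ \epsilon-\tfrac34\epsilon^3).$$

For small $\epsilon$ they are tie-free, $Y=2$, and $\chi\le(1-\epsilon^2)^{-1}+\epsilon^2/\mu=1+O(\epsilon)$. The weakened condition therefore holds.

Write $w=\epsilon(x-3/4)$ with $|x|\le1/5$. The first two errors are codes, and $e_3=\epsilon-\epsilon^3x$. Thus $e_3$ is a new code for $x<0$ and is assigned to zero for $x\ge0$.

Both branches are analytic near $(w,\epsilon)=(0,0)$. With $\beta=\sigma^{-2}$, their linear terms are $\beta w+(\beta-1)\epsilon$ and $\beta w+(\beta-1)\epsilon/2$, respectively. Uniformly for $\sigma\in[\sigma_0,\sigma']$, the rescaled branches therefore converge in $C^1$, as $\epsilon\to0$, to

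$$x\mapsto\beta x+\frac{\beta-1}4\quad(x<0),\qquad x\mapsto\beta x-\frac{\beta-1}4\quad(x\ge0).$$

Here $1<(\sigma')^{-2}\le\beta\le25/16$. For small $\epsilon$, the map sends $[-1/5,1/5]$ into itself, has uniformly expanding branches, and jumps at $0$.

Because of the jump, an asymptotically periodic orbit has an eventually periodic sequence of branches. By expansion, each such sequence belongs to at most one initial point. For every $\sigma\in[\sigma_0,\sigma']$, only countably many points of the interval are therefore asymptotically periodic. ∎

### 4.4 Regression that simulates a computation

**Theorem 2.** Given rational data and an integer bandwidth, it is PSPACE-hard to decide whether (3) converges for every $w_0$. This remains true for tie-free data with $\lambda=\epsilon=1$ for which $\sigma_0=\sigma/2$ satisfies (4).

*Proof.* The first part is a standard simulation by threshold networks; see [19] for background.

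Given a polynomial-space machine and its input, form a Boolean map $\Phi$ on pairs of a configuration and a counter. All accepting states are sent to one fixed accepting state. Otherwise, $\Phi$ advances the machine and increments the counter, leaving rejecting or malformed configurations unchanged. When the counter wraps around, the initial configuration is restored. Let the range of the counter exceed the number of configurations. If the machine accepts, all orbits reach the same fixed state. If it does not, there is a nontrivial cycle.

Write $\Phi$ as a layered circuit of polynomial size with AND, OR, NOT and copy gates. Identify its output layer with its input layer, and update all $n$ gates simultaneously. This gives a network

$$x_k^+=\mathbf 1\big[(Wx)_k>\theta_k\big],\qquad W\in\{0,\pm1\}^{n\times n},\quad\theta_k\in\{\pm\tfrac12,\tfrac32\}. \tag{12}$$

If the depth is $d$, the input layer evolves by $\Phi$ every $d$ steps. Hence all network orbits are eventually constant exactly when the machine accepts.

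It remains to realize (12) by (3). Let $u_k$ be the $k$th unit row vector, let $v_k$ be the transpose of the $k$th column of $W$, and put $\alpha_k=v_k+(4k+1)u_k$. For $k=1,\dots,n$, list an *anchor* sample and then a *probe* sample:

$$(\alpha_k,\ 4k),\qquad\big(\alpha_k-u_k,\ 4k+1-\delta(\theta_k+c_k)\big).$$

The number $\delta>0$ and the vector $c$ are specified below. Append one sample that makes $\sum_ia_i=0$ and $\sum_iy_i=0$. Then $N=2n+1$, $D=n$, and

$$Np_q^{\mathrm T}=\sum_{i=1}^Ny_ia_i+\sum_{i=1}^Ny_{q(i)}a_{q(i)}. \tag{13}$$

For $x\in\{0,1\}^n$, let $q_x$ assign probe $k$ to its anchor when $x_k=0$, and make every other sample its own code. Define $c$ as the value of $Np_{q_0}$ at $\delta=0$. It is an integer vector of polynomial magnitude. Since

$$(4k+1)(\alpha_k-u_k)-4k\alpha_k=v_k,$$

Eq. (13) gives $Np_{q_x}=c+Wx$ at $\delta=0$.

Let $\sigma$ be a sufficiently large integer, polynomial in $n$. Choose a rational $\delta$ with $|N\mu\delta-1|\le\sigma^{-2}$, which is possible in polynomial time. Then $\delta|\theta_k+c_k|\le1/4$, and (7) gives $\|w_t\|_A\le1/4$ for $t\ge1$. Also, $\sigma/2$ satisfies (4), because $\chi\le B^2/\mu$.

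When $\|w\|_A\le1/4$, the anchors and the last sample become new codes. The nearest code to probe $k$ is its anchor, at distance $1+w_k-\delta(\theta_k+c_k)$, where $w_k$ is the $k$th coordinate of $w$. Therefore

$$Q(w)=q_x,\qquad x_k=\mathbf 1\big[w_k/\delta-c_k>\theta_k\big].$$

Every $x$ is obtained from such a $w$, by taking $w_k=\delta(\theta_k+c_k\pm1)$. By (7),

$$F_\sigma(w)/\delta=c+Wx+O\big(\operatorname{poly}(n)\,\sigma^{-2}\big),$$

and the choice of $\sigma$ makes each coordinate of the error at most $1/4$. Since $|(Wx)_k-\theta_k|\ge1/2$, the codebooks follow (12) exactly.

If the network state becomes constant, the weights converge by contraction. Otherwise, some coordinate crosses its threshold infinitely often while staying at least $\delta/4$ away from it, so the weights do not converge.

Finally, each target lies strictly outside the range of its predecessors, which excludes midpoint ties. The only target differences near $\epsilon=1$ are $1-\delta(\theta_k+c_k)$, and $\theta_k+c_k\ne0$. Hence the data are tie-free. ∎

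## 5 Conclusion

This paper extends the convergence theorem for BLS-QMEE from a constant codebook to the codebook that the algorithm actually computes. Under contraction for all codebooks, the weights converge above a second threshold whose constant is optimal. For nondegenerate data, they converge to cycles throughout the contraction range, except on a set of bandwidths of Hausdorff dimension zero. In general, the cycles cannot be replaced by fixed points, and the exceptional set cannot be made countable. It remains open whether nondegeneracy can be removed from Theorem 1(b), and what the best constant in (4) is between $1/4$ and $1$.
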